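\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}

\def\dbE{\mathbb{E}}
\def\dbR{\mathbb{R}}
\def\dbT{\mathbb{T}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cT{\mathcal{T}}
\def\cU{\mathcal{U}}
\def\cW{\mathcal{W}}
\def\rmd{\mathrm{d}}
\def\bx{\mathbf{x}}
\def\bX{\mathbf{X}}
\def\la{\langle}
\def\ra{\rangle}
\def\eps{\varepsilon}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{\bf On Anomalous Convergence Rates in\\ Discounted Infinite-Time Mean Field Games}
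\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discounted infinite-time mean field games on the torus, with nondegenerate individual noise and no common noise. The Hamiltonian is smooth, with bounded gradient and bounded positive definite Hessian in the momentum. The coupling is smooth, nonlocal and Lasry--Lions monotone. On a finite horizon, the solution of the master equation for such games is twice differentiable in the measure, and the $N$-player values converge to it at the rate $1/N$. We show that both properties can fail on an infinite horizon, and we identify what replaces them. For every discount rate $r>0$ there is $\gamma\in(1/2,1]$, depending on the data, such that the solution of the elliptic master equation is $C^{1,2\gamma-1}$ in the measure and every classical solution of the stationary Nash system is uniformly within $CN^{-\gamma}$ of it. In potential games this holds for every $\gamma\in(1/2,1]$ with $(1+2\gamma)\lambda_*<r$, where $\lambda_*<r/2$ is the rate at which equilibrium flows separate. This relation is optimal up to its endpoint. For every $r>0$ and $1/2<\gamma_0<\gamma<1$, we construct an analytic, strictly monotone potential game on the circle whose master equation has no twice differentiable solution, and whose uniform error lies between $cN^{-\gamma}$ and $CN^{-\gamma_0}$ for large $N$.
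\end{abstract}

\noindent{\bf Keywords.} discounted infinite-time mean field games, elliptic master equations, Nash system, convergence rate, Lyapunov exponent.

\section{Introduction}

Mean field games were introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC} to describe games with many small symmetric players. The basic quantitative justification of the model is due to Cardaliaguet, Delarue, Lasry and Lions \cite{CDLL}. On a finite horizon, for smooth monotone data on the torus, the closed-loop Nash values of the $N$-player game are within $C/N$ of the solution of the master equation. The proof uses two derivatives of that solution with respect to the measure.

In this paper, we ask what becomes of this theorem when the horizon is infinite and costs are discounted at a rate $r>0$. For $\bx\in(\dbT^d)^N$, put $m^N_\bx=\frac1N\sum_j\delta_{x_j}$ and $m^{N,i}_\bx=\frac1{N-1}\sum_{j\ne i}\delta_{x_j}$. Player $i$ observes all positions, controls $\rmd X^i_t=\alpha^i_t\rmd t+\sqrt2\,\rmd B^i_t$, and minimizes
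\[
\dbE\int_0^\infty e^{-rt}\big[L(X^i_t,\alpha^i_t)+F(X^i_t,m^{N,i}_{\bX_t})\big]\rmd t,
\qquad L(x,\alpha)\triangleq\sup_p\{-\alpha\cdot p-H(x,p)\}.
\]
Here the $B^i$ are independent Brownian motions. The feedbacks $-H_p(x_i,D_iv^i(\bx))$ form a stationary closed-loop Nash equilibrium, with values $v^i$, whenever $v=(v^1,\dots,v^N)$ solves the Nash system
\begin{equation}\label{nash}
rv^i-\sum_j\Delta_jv^i+H(x_i,D_iv^i)+\sum_{j\ne i}H_p(x_j,D_jv^j)\cdot D_jv^i=F(x_i,m^{N,i}_\bx).
\end{equation}
The expected limit is the solution $U(x,m)$ of the elliptic master equation
\begin{equation}\label{master}
\begin{split}
rU={}&F(x,m)-H(x,D_xU)+\Delta_xU\\
&+\int\big[\dv_y\partial_\mu U(x,m,y)-H_p(y,D_xU(y,m))\cdot\partial_\mu U(x,m,y)\big]m(\rmd y),
\end{split}
\end{equation}
where $\partial_\mu$ is the Lions derivative. We are interested in the error
\begin{equation}\label{error}
e_N\triangleq\max_i\sup_\bx\big|v^i(\bx)-U(x_i,m^N_\bx)\big|.
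\end{equation}

Equation \eqref{master} was studied by Cardaliaguet and Porretta \cite{CP}, who proved that equilibria stabilize exponentially fast when $r$ is small; see also \cite{CiP}. Probabilistic treatments of the discounted game are given in \cite{BZ,CTZ}. Song and Yang \cite{SY} represented its equilibria through the elliptic master equation, and later constructed viscosity solutions and, under quantitative stability assumptions, classical solutions of the differentiated equation \cite{SY2,SY3}. For the convergence problem, Jackson and Tangpi \cite{JT} obtained a rate for open-loop equilibria of displacement monotone discounted games, and Tangpi and Zhang \cite{TZ} treated open-loop equilibria of ergodic games. It is suggested in \cite[Section 4]{JT} that closed-loop convergence under Lasry--Lions monotonicity should follow from a smooth solution of the master equation. We find that a solution with the smoothness used in \cite{CDLL} need not exist, and that the rate $1/N$ is false in general.

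Our results are proved under Assumption \ref{ass}: the data are smooth, $H_p$ and $H_{pp}>0$ are bounded, and $F$ is nonlocal and Lasry--Lions monotone. The discount rate is arbitrary. Let $\lambda_*\ge0$ be the uniform exponential growth rate of the linearized equilibrium flow. Let $\lambda_*^\top$ be the same quantity with the kernel $\delta F/\delta m$ transposed. Both numbers are smaller than $r/2$, and they are equal in potential games. We prove the following.
\begin{itemize}
\item For every $\gamma\in(1/2,1]$ with $2\gamma\lambda_*+\lambda_*^\top<r$, and every classical solution of \eqref{nash},
\begin{equation}\label{introup}
U\in C^{1,2\gamma-1}\qquad\text{and}\qquad e_N\le CN^{-\gamma}
\end{equation}
(Theorems \ref{thm:reg} and \ref{thm:conv}). Such a $\gamma$ always exists. In a potential game, the rate is $1/N$ if $\lambda_*<r/3$.
\item For every $r>0$ and $1/2<\gamma_0<\gamma<1$, there is an analytic, strictly monotone potential game on $\dbT$ with $r/(1+2\gamma)\le\lambda_*<r/(1+2\gamma_0)$, for which $U$ is not twice differentiable in the measure and
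\begin{equation}\label{introlow}
cN^{-\gamma}\le e_N\le CN^{-\gamma_0}
\end{equation}
for all large $N$ and every classical solution of \eqref{nash} (Theorem \ref{thm:sharp}).
\end{itemize}
Thus $1/2$ is the largest exponent valid for the whole class, although each game in the class does strictly better. The threshold $r/3$ cannot be raised.

The starting point is the linear-quadratic example in \cite[Section 5]{SY}. There the interaction coefficient of $U$ solves a quadratic equation, and at most one root is admissible. If the drift does not depend on the population, the two roots give the mean state growth rates of the form $\lambda$ and $r-\lambda$. We show that in a nonlinear game the rejected rate can remain visible in the admissible solution. Along the unstable direction of a stationary equilibrium, $U$ contains a term $|s|^{(r-\lambda)/\lambda}$. The $N$-player game detects this term at the scale $s=N^{-1/2}$ of its fluctuations.

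The regularity phenomenon has finite-dimensional predecessors. In optimal growth theory, the symmetry of characteristic roots about $r/2$ goes back to Kurz \cite{Kurz}, and concave discounted problems are known to allow unstable dynamics \cite{BM}. Santos \cite{Sa,Sa2} and Araujo \cite{Ar} showed that policy functions are once but not always twice differentiable. Ratios of exponents also govern the smoothness of invariant manifolds \cite{HPS}. The main new statements here concern the $N$-player game. For the upper bound, we cannot insert $U$ into \eqref{nash}, and we cannot start Gronwall's lemma from a terminal condition. We instead add a random corrector to the mean field equilibrium and carry out the Lasry--Lions computation with the Girsanov densities of unilateral deviations. The corrector is a version of the fluctuation process of \cite{DLR}, and changes of measure of this kind were used by Lacker \cite{La}. Other finite-horizon arguments that avoid second derivatives of $U$ appear in \cite{MZ,CJR}. For the lower bound, we construct an approximate martingale of the $N$-player game which is incompatible with the singular term.

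The paper is arranged as follows. Section \ref{sec:pre} contains the assumptions and two standard lemmas. In Section \ref{sec:reg} we establish the regularity of the solution of the master equation. In Section \ref{sec:conv} we prove convergence of the Nash system. In Section \ref{sec:sharp} we construct the games with anomalous rates.

\section{Preliminaries}\label{sec:pre}

Let $\dbT^d=(\dbR/2\pi\mathbb Z)^d$. Let $\cP$ be the set of probability measures on $\dbT^d$, with the $1$-Wasserstein distance $\cW_1$, and let $\bar m$ be the uniform one. Functions are identified with distributions through $\bar m$, and $\la\cdot,\cdot\ra$ is the duality bracket. For $n\in\mathbb Z$, $W^n$ is the $L^2$-Sobolev space of order $n$, $|\cdot|_n$ is its norm, and $W^n_0\triangleq\{\xi\in W^n:\la1,\xi\ra=0\}$. We fix an integer $k>d/2+2$ and write
\[
\|\cdot\|\triangleq|\cdot|_{-k}.
\]
Then $\cP$ is a compact convex subset of $W^{-k+2}$, $\|m-\tilde m\|\le C\cW_1(m,\tilde m)$, and $\|\dv\nu\|\le C|\nu|_{TV}$ for vector measures $\nu$. For functions of $t\ge0$ we set
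\[
|f|_{n,\beta}^2\triangleq\int_0^\infty e^{-2\beta t}|f_t|_n^2\,\rmd t,\qquad \|f\|_\beta\triangleq|f|_{-k,\beta}.
\]
Positive constants $c,C$ may depend on the data, on Sobolev indices and on fixed exponents. They do not depend on time, on the initial measure or on $N$.

\begin{defn}
Let $\theta\in(0,1]$. A map $G$ from $\cP$ into a Banach space is of class $C^{1,\theta}$ if there are bounded linear operators $G'(m)$ on $W_0^{-k}$, $\theta$-H\"older in $m$ from $\|\cdot\|$ to the operator norm, such that $G(\tilde m)-G(m)=G'(m)(\tilde m-m)+o(\|\tilde m-m\|)$. A function $U(x,m)$ is of class $C^{1,\theta}$ if $m\mapsto U(m)\triangleq U(\cdot,m)\in W^n$ is of class $C^{1,\theta}$ for every $n$.
\end{defn}

We write $\frac{\delta U}{\delta m}(x,m,y)$ for the linear derivative \cite{CDLL}, so that $\partial_\mu U=D_y\frac{\delta U}{\delta m}$. A classical solution of \eqref{master} is a solution for which $U$ with its first two derivatives in $x$, and $\frac{\delta U}{\delta m}$ with its first two derivatives in $y$, are jointly continuous.

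The following assumption is in force throughout.

\begin{assum}\label{ass}
(i) $H\in C^\infty(\dbT^d\times\dbR^d)$, the derivatives $H_p$ and $H_{pp}$ are bounded, and $H_{pp}$ is positive definite at every point.

(ii) $F$, $\frac{\delta F}{\delta m}$ and $\frac{\delta^2F}{\delta m^2}$ exist and are smooth in their space variables. They and all their space derivatives are jointly continuous.

(iii) $\la F(m)-F(\tilde m),m-\tilde m\ra\ge0$ for all $m,\tilde m\in\cP$.
\end{assum}

Thus $F$ is of class $C^{1,1}$, and $K(m)\triangleq F'(m)$ maps $W_0^{-j}$ into $W^n$ for all $j,n$, with bounds uniform in $m$. Differentiating (iii) at smooth positive densities and using density, we get $\la K(m)\xi,\xi\ra\ge0$. The operator $K^\top(m)$ with the transposed kernel has the same properties. The game is called \emph{potential} if $\la K(m)\xi,\tilde\xi\ra$ is symmetric on $W_0^{-k}$ for every $m$. This is the case when $F$ is the linear derivative of a function on $\cP$.

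\begin{lem}\label{lem:par}
Let $V_t(x)$ be a bounded continuous vector field with bounded space derivatives of all orders. Put $\cL_t=\Delta-V_t\cdot D$, and let $\cT(t,\tau)$, $t\le\tau$, be the backward propagator of $\partial_t+\cL_t$. For $n\ge k$,
\begin{equation}\label{prop}
|\cT(t,\tau)\varphi|_n\le C|\varphi|_n,\qquad|\cT(t,\tau)\varphi|_{n+1}\le C\big(1+(\tau-t)^{-1/2}\big)|\varphi|_n.
\end{equation}
Let $0<\beta<r$. If $-\partial_tw+rw-\cL_tw=f$ with $|w|_{n,\beta}<\infty$, and $\partial_t\rho=\cL_t^*\rho+g$, then
\begin{align}
|w|_{n,\beta}+\sup_te^{-\beta t}|w_t|_n&\le C|f|_{n,\beta},\label{back}\\
|\rho|_{-n,\beta}+\sup_te^{-\beta t}|\rho_t|_{-n}&\le C\big(|\rho_0|_{-n}+|g|_{-n,\beta}\big).\label{forw}
\end{align}
The constants depend on $V$ only through its bounds, and are locally uniform in $\beta$.
\end{lem}

\begin{proof}
For $\tau-t\le1$, \eqref{prop} is the usual parabolic estimate. For $\tau-t\ge1$, use the maximum principle on $[t+1,\tau]$ and the smoothing from $L^\infty$ to $W^{n+1}$ on $[t,t+1]$. The other bounds follow from Young's convolution inequality and the formulas
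\[
w_t=\int_t^\infty e^{-r(\tau-t)}\cT(t,\tau)f_\tau\,\rmd\tau,\qquad
\rho_t=\cT(0,t)^*\rho_0+\int_0^t\cT(\tau,t)^*g_\tau\,\rmd\tau.\qedhere
\]
\end{proof}

We also use the following form of an argument of Datko \cite{Da}.

\begin{lem}\label{lem:datko}
Let $\beta>0$, and let $\psi\ge0$ be continuous on $[0,\infty)$. Suppose that, for all $\tau\ge0$,
\[
\sup_{[\tau,\tau+1]}\psi\le C_0\psi(\tau),\qquad\int_\tau^\infty e^{-2\beta(t-\tau)}\psi(t)^2\rmd t\le C_0\psi(\tau)^2.
\]
Then $\psi(t)\le Ce^{(\beta-1/(2C_0))t}\psi(0)$, where $C$ depends only on $C_0$.
\end{lem}

\begin{proof}
The function $A(\tau)=\int_\tau^\infty e^{-2\beta t}\psi^2\rmd t$ satisfies $A\le-C_0A'$. Hence $A(\tau)\le C_0\psi(0)^2e^{-\tau/C_0}$. For $t\ge1$ we have $e^{-2\beta t}\psi(t)^2\le C_0^2A(t-1)$.
\end{proof}

\section{Regularity for the elliptic master equation}\label{sec:reg}

The existence theory in this section follows the scheme of \cite{LL,CDLL,CP}. We give the arguments because we need their precise growth rates for an arbitrary $r>0$.

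\subsection{The equilibrium flow and its linearization}

A mean field equilibrium starting from $m_0\in\cP$ is a solution on $[0,\infty)$, with $u$ bounded, of
\begin{equation}\label{mfg}
\begin{cases}
-\partial_tu+ru-\Delta u+H(x,Du)=F(x,m_t),\\
\partial_tm=\Delta m+\dv(mH_p(x,Du)).
\end{cases}
\end{equation}

\begin{lem}\label{lem:flow}
For each $m_0$ there is exactly one equilibrium. All space derivatives of $u$ are bounded uniformly in $t$ and $m_0$. Setting $U(m_0)\triangleq u_0$ and $\Phi_t(m_0)\triangleq m_t$, we have
\begin{equation}\label{lip}
|U(\tilde m)-U(m)|_n\le C\|\tilde m-m\|,\qquad\|\Phi_t(\tilde m)-\Phi_t(m)\|\le Ce^{rt/2}\|\tilde m-m\|.
\end{equation}
In particular, $\Phi$ is a semiflow and $u_t=U(m_t)$.
\end{lem}

\begin{proof}
Given a flow of measures that is $1/2$-H\"older for $\cW_1$, the first equation has a unique bounded solution, and $|u|\le\sup|F-H(\cdot,0)|/r$. Since $H_p$ is bounded, interior parabolic estimates bound all its space derivatives. The solution of the second equation is then $1/2$-H\"older for $\cW_1$, with a constant depending only on $d$ and $\sup|H_p|$. The Schauder--Tychonoff theorem, for locally uniform convergence, gives existence.

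Take two equilibria, and put $w=\tilde u-u$, $\rho=\tilde m-m$ and
\begin{equation}\label{J}
J^2\triangleq\int_0^\infty e^{-rt}\la|Dw_t|^2,m_t\ra\,\rmd t.
\end{equation}
Differentiate $e^{-rt}\la w_t,\rho_t\ra$. Monotonicity of $F$ and uniform convexity of $H$ on bounded sets give the Lasry--Lions inequality $cJ^2\le\la w_0,\rho_0\ra$. Next, $\rho$ solves the forward equation with $V=H_p(x,D\tilde u)$ and source $\dv(m[H_p(x,D\tilde u)-H_p(x,Du)])$. Likewise, $w$ solves the backward equation with $V=\int_0^1H_p(x,Du+\sigma Dw)\rmd\sigma$ and source $F(\tilde m_t)-F(m_t)$. Lemma \ref{lem:par} gives
\[
\|\rho\|_{r/2}+\sup_te^{-rt/2}\|\rho_t\|\le C(\|\rho_0\|+J),\qquad|w_0|_n\le C\|\rho\|_{r/2}.
\]
Hence $J\le C\|\rho_0\|$. This proves uniqueness and \eqref{lip}.
\end{proof}

Along an equilibrium we write
\[
V_t=H_p(\cdot,Du_t),\quad\Gamma_t=H_{pp}(\cdot,Du_t),\quad\cL_t=\Delta-V_t\cdot D,\quad K_t=K(m_t).
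\]
We consider the linear system, for $\rho_t$ and $g_t$ of zero mass,
\begin{equation}\label{lin}
\begin{cases}
-\partial_tw+rw-\cL_tw=K_t\rho+f,\\
\partial_t\rho=\cL_t^*\rho+\dv(m_t\Gamma_tDw)+g.
\end{cases}
\end{equation}
The \emph{transposed system} is obtained by replacing $K_t$ with $K^\top(m_t)$.

\begin{lem}\label{lem:lin}
Let $j\ge k$, $\xi\in W_0^{-j}$ and $f=g=0$. System \eqref{lin} has a unique solution with $\rho_0=\xi$ and $|\rho|_{-j,r/2}+|w|_{j+2,r/2}<\infty$. For every $n$,
\begin{equation}\label{linest}
|\rho|_{-j,r/2}+\sup_te^{-rt/2}\big(|\rho_t|_{-j}+|w_t|_n\big)\le C|\xi|_{-j}.
\end{equation}
Write $P(m_0)\xi\triangleq w_0$ and $S_t(m_0)\xi\triangleq\rho_t$. Then $\la P(m_0)\xi,\xi\ra\ge0$, and, with the operator norm on $W_0^{-k}$,
\begin{equation}\label{lyap}
\lambda_*\triangleq\inf\Big\{\beta>0:\ \sup_{t\ge0,\,m\in\cP}e^{-\beta t}\|S_t(m)\|<\infty\Big\}<\frac r2.
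\end{equation}
The same holds for the transposed system, whose exponent is denoted by $\lambda_*^\top$. In a potential game, $\lambda_*^\top=\lambda_*$.
\end{lem}

\begin{proof}
Replace $K_t$ by $\sigma K_t$ with $\sigma\in[0,1]$, and allow a source $f$ with $|f|_{j+2,r/2}<\infty$. Every solution in the stated class satisfies
\[
\int_0^\infty e^{-rt}\big[\la\Gamma_tDw\cdot Dw,m_t\ra+\la\sigma K_t\rho+f,\rho\ra\big]\rmd t=\la w_0,\xi\ra,
\]
because the boundary term tends to zero along a sequence of times. With $J$ as in \eqref{J}, this identity and Lemma \ref{lem:par} give
\begin{gather*}
cJ^2\le|w_0|_j|\xi|_{-j}+|f|_{j,r/2}|\rho|_{-j,r/2},\\
|\rho|_{-j,r/2}\le C(|\xi|_{-j}+J),\qquad|w_0|_j\le C(|\rho|_{-j,r/2}+|f|_{j,r/2}).
\end{gather*}
Therefore $J+|\rho|_{-j,r/2}\le C(|\xi|_{-j}+|f|_{j,r/2})$, uniformly in $\sigma$. For $\sigma=0$ the two equations can be solved one after the other. The uniform bound and the contraction principle extend solvability to $\sigma=1$ in finitely many steps. Lemma \ref{lem:par} then gives \eqref{linest}, and the identity gives $\la P\xi,\xi\ra\ge0$.

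Estimate \eqref{linest} can be restarted at any time. Lemma \ref{lem:datko} with $\psi(t)=\|\rho_t\|$ therefore proves \eqref{lyap}. All these arguments apply to $K^\top$. In a potential game, $K^\top\rho-K\rho$ is constant in $x$, so transposition changes $w$ only by a function of time and does not change $\rho$.
\end{proof}

Put $P_t=P(m_t)$ and $S(t,\tau)=S_{t-\tau}(m_\tau)$. By uniqueness, the homogeneous solution starting from $\xi$ at time $\tau$ is $\rho_t=S(t,\tau)\xi$, $w_t=P_t\rho_t$. We have
\[
(P_t-P_\tau)\xi=P_t(\xi-\rho_t)+w_t-w_\tau,
\]
and $P_t$ is bounded on $W_0^{-j-2}$. Hence $t\mapsto P_t$ is Lipschitz as a family of operators from $W_0^{-j}$ to $W^n$. So $S(t,\tau)$ is the propagator of $\cL_t^*+\dv(m_t\Gamma_tDP_t\,\cdot)$, which is a bounded continuous perturbation of $\cL_t^*$. Using \eqref{prop} on the first unit of time, we obtain, for $\beta>\lambda_*$,
\begin{equation}\label{smooth}
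\|S(t,\tau)\xi\|\le C\big(1+(t-\tau)^{-1/2}\big)e^{\beta(t-\tau)}|\xi|_{-k-1}.
\end{equation}

If $(w,\rho)$ solves \eqref{lin} and $(\tilde w,\tilde\rho)$ solves the homogeneous transposed system, a direct computation gives
\begin{equation}\label{dual}
\frac{\rmd}{\rmd t}\Big[e^{-rt}\big(\la\tilde w,\rho\ra-\la w,\tilde\rho\ra\big)\Big]=e^{-rt}\big(\la f,\tilde\rho\ra+\la\tilde w,g\ra\big).
\end{equation}
This identity lets us treat sources that grow faster than $e^{rt/2}$.

\begin{lem}\label{lem:gap}
Let $\lambda_*<\beta<r-\lambda_*^\top$ and $n\ge k+2$. Suppose that $(w,\rho)$ solves \eqref{lin} with $\rho_0=0$, that $|w_t|_n+\|\rho_t\|=O(e^{rt/2})$, and that $|f_t|_n+|g_t|_{-k-1}\le Ae^{\beta t}$. Then $\|\rho_t\|\le CAe^{\beta t}$ and $|w_0|_n\le CA$.
\end{lem}

\begin{proof}
Let $y_t=w_t-P_t\rho_t$, and fix $t$. On $[t,\infty)$, subtract from $(w,\rho)$ the homogeneous solution starting from $\rho_t$. The difference solves \eqref{lin} and equals $(y_t,0)$ at time $t$. Apply \eqref{dual} to this difference and to the transposed solution starting from $\xi\in W_0^{-k}$ at time $t$. The term at infinity vanishes because $\lambda_*^\top<r/2$. Since $\beta+\lambda_*^\top<r$, we get
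\[
|\la y_t,\xi\ra|=\Big|\int_t^\infty e^{-r(\tau-t)}\big(\la f_\tau,\tilde\rho_\tau\ra+\la\tilde w_\tau,g_\tau\ra\big)\rmd\tau\Big|\le CAe^{\beta t}\|\xi\|.
\]
Taking for $\xi$ the first derivatives of Dirac masses gives $\sup_x|Dy_t|\le CAe^{\beta t}$. Now
\[
\rho_t=\int_0^tS(t,\tau)\big[g_\tau+\dv(m_\tau\Gamma_\tau Dy_\tau)\big]\rmd\tau,
\]
so \eqref{smooth}, with an exponent in $(\lambda_*,\beta)$, bounds $\rho_t$. Finally, $w_0=\int_0^\infty e^{-rt}\cT(0,t)(K_t\rho_t+f_t)\rmd t$ and $\beta<r$.
\end{proof}

\subsection{H\"older continuity of the derivative}

\begin{thm}\label{thm:reg}
Under Assumption \ref{ass}, for every $r>0$, the function $U$ is the unique classical solution of \eqref{master}. There exist $\theta\in(0,1]$ satisfying
\begin{equation}\label{gapcond}
(1+\theta)\lambda_*+\lambda_*^\top<r.
\end{equation}
For each such $\theta$, $U$ is of class $C^{1,\theta}$ with $U'=P$. Moreover, $\Phi_t:\cP\to W^{-k}$ is of class $C^{1,\theta}$, locally uniformly in $t$, with $\Phi_t'=S_t$.
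\end{thm}

\begin{proof}
Condition \eqref{gapcond} holds for small $\theta$ by Lemma \ref{lem:lin}. Take two equilibria and let $h=\|\tilde m_0-m_0\|$. Their difference solves \eqref{lin} along $(u,m)$ with
\begin{equation}\label{sources}
\begin{split}
f&=F(\tilde m)-F(m)-K(\tilde m-m)-\big[H(\cdot,D\tilde u)-H(\cdot,Du)-V\cdot D(\tilde u-u)\big],\\
g&=\dv\big(\tilde m[\tilde V-V-\Gamma D(\tilde u-u)]\big)+\dv\big((\tilde m-m)\Gamma D(\tilde u-u)\big).
\end{split}
\end{equation}
Choose $\theta_0\in(0,1]$ with $(1+\theta_0)r/2<r-\lambda_*^\top$. By \eqref{lip} and the boundedness of $\cP$,
\[
|f_t|_n+|g_t|_{-k-1}\le C\|\tilde m_t-m_t\|^2\le Ch^{1+\theta_0}e^{(1+\theta_0)rt/2}.
\]
Subtract the homogeneous solution starting from $\tilde m_0-m_0$ and apply Lemma \ref{lem:gap}. It follows that $U$ and $\Phi_t$ are differentiable, with derivatives $P$ and $S_t$ and remainders $O(h^{1+\theta_0})$.

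Now choose $\beta>\lambda_*$ with $(1+\theta)\beta<r-\lambda_*^\top$. The mean value inequality improves \eqref{lip} to $\|\tilde m_t-m_t\|\le Che^{\beta t}$. Let $(\tilde w,\tilde\rho)$ be the homogeneous solution along $(\tilde u,\tilde m)$ starting from $\xi$. It solves \eqref{lin} along $(u,m)$ with
\[
f=(\tilde K-K)\tilde\rho-(\tilde V-V)\cdot D\tilde w,\qquad
g=\dv\big(\tilde\rho(\tilde V-V)\big)+\dv\big((\tilde m\tilde\Gamma-m\Gamma)D\tilde w\big).
\]
These sources satisfy
\[
|f_t|_n+|g_t|_{-k-1}\le C\|\tilde m_t-m_t\|\,\|\tilde\rho_t\|\le Ch^\theta e^{(1+\theta)\beta t}\|\xi\|.
\]
Subtracting the homogeneous solution along $(u,m)$ and using Lemma \ref{lem:gap} again, we obtain the H\"older bounds for $P$ and $S_t$.

We have $\frac{\delta U}{\delta m}(\cdot,m,y)=P(m)(\delta_y-m)$, and $y\mapsto\delta_y$ is $C^2$ into $W^{-k}$. Hence $U$ has the regularity of a classical solution. The path $t\mapsto m_t$ is $C^1$ into $W^{-k}$, and differentiating $u_t=U(m_t)$ at $t=0$ gives \eqref{master}.

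Conversely, let $\tilde U$ be a classical solution. The Schauder--Tychonoff theorem gives a solution of $\partial_tm=\Delta m+\dv(mH_p(x,D_x\tilde U(x,m)))$ from any $m_0$. By the chain rule, $(\tilde U(m_t),m_t)$ solves \eqref{mfg}, and its first component is bounded. Lemma \ref{lem:flow} gives $\tilde U(m_0)=U(m_0)$.
\end{proof}

\section{Connection with the Nash system}\label{sec:conv}

System \eqref{nash} has a classical solution for every $N\ge2$. Indeed, write $H(x,p)=H(x,0)+p\cdot\int_0^1H_p(x,\sigma p)\rmd\sigma$ and freeze the gradients inside $H_p$. This gives linear equations with bounded coefficients and uniform $W^{2,p}$ estimates, so Schauder's fixed point theorem and elliptic regularity apply. We use neither uniqueness nor symmetry of the solution.

Fix a classical solution $v$ and a point $\bx$. Let
\[
\rmd X^i_t=-H_p(X^i_t,p^i_t)\rmd t+\sqrt2\,\rmd B^i_t,\quad X^i_0=x_i,\qquad p^i_t\triangleq D_iv^i(\bX_t),\qquad\mu_t\triangleq m^N_{\bX_t}.
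\]
Let $(u,m)$ be the mean field equilibrium starting from $\mu_0$, with the notation of Section \ref{sec:reg}. Define a $W_0^{-k}$-valued martingale $M$ and a corrector $\rho$ by
\begin{equation}\label{corr}
\la\varphi,M_t\ra\triangleq\frac{\sqrt2}N\sum_i\int_0^tD\varphi(X^i_\tau)\cdot\rmd B^i_\tau,\qquad\rho_t\triangleq\int_0^tS(t,\tau)\,\rmd M_\tau.
\end{equation}
We use $\|\cdot\|_{L^p}$ for random variables with values in $\dbR$ or $W^{-k}$. The trace of the quadratic variation of $M$ has density at most $C/N$. By the Burkholder--Davis--Gundy inequality,
\begin{equation}\label{rhomom}
\sup_{t\le T}\|\rho_t\|_{L^p}\le C_{T,p}N^{-1/2},\qquad p<\infty.
\end{equation}

\begin{thm}\label{thm:conv}
Let Assumption \ref{ass} hold, let $U$ be of class $C^{1,\theta}$ with $\theta\in(0,1]$, and put $\gamma=(1+\theta)/2$. Then, for every $T$,
\begin{equation}\label{conv}
e_N\le CN^{-\gamma},\qquad\sup_{t\le T}\|\mu_t-m_t-\rho_t\|_{L^2}\le C_TN^{-\gamma}.
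\end{equation}
The constants do not depend on $N$, on $\bx$ or on the classical solution $v$.
\end{thm}

\begin{proof}
Fix $T\ge1$. In this proof, only constants with a subscript $T$ depend on $T$. Set
\begin{gather*}
w_t=P_t\rho_t,\qquad\hat u_t=u_t+w_t,\qquad\hat V_t=H_p(\cdot,D\hat u_t),\qquad\xi_t=\mu_t-m_t-\rho_t,\\
\hat p^i_t=D\hat u_t(X^i_t),\qquad b^i_t=H_p(X^i_t,p^i_t)-H_p(X^i_t,\hat p^i_t),\qquad\mathbf b_t=\frac1N\sum_ib^i_t\delta_{X^i_t},\\
I^2=\frac1N\sum_i\dbE\int_0^Te^{-rt}|b^i_t|^2\rmd t,\qquad R_t=\frac1N+\|\rho_t\|^2+\|\rho_t\|\,\|\mu_t-m_t\|^\theta.
\end{gather*}
The processes $b^i$ are uniformly bounded. We denote by $\omega$ any nonnegative quantity such that
\[
\omega\le\eps I+C_{T,\eps}N^{-\gamma}\qquad\text{for every }\eps>0.
\]
For example, $C_T(I/N)^{1/2}$ is such a quantity.

\smallskip\noindent\emph{Step 1. The empirical measure.}
By the stochastic Fubini theorem, \eqref{mfg}, \eqref{lin} and the boundedness of $H_{pp}$,
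\begin{align}
\rmd\rho&=\big[\cL_t^*\rho+\dv(m\Gamma Dw)\big]\rmd t+\rmd M,\notag\\
\rmd\hat u&=\big[r\hat u-\Delta\hat u+H(\cdot,D\hat u)-F(m_t)-K_t\rho_t+O(\|\rho_t\|^2)\big]\rmd t+P_t\,\rmd M,\label{uhat}
\end{align}
where the error is uniform in $x$. The martingale part of $\mu$ is $M$, so
\begin{equation}\label{xieq}
\partial_t\xi=\cL_t^*\xi+\dv\mathbf b+\dv\big(\mu[\hat V-V-\Gamma Dw]\big)+\dv\big((\mu-m)\Gamma Dw\big),\qquad\xi_0=0.
\end{equation}
The last two terms are $O(R_t)$ in $W^{-k-1}$. By \eqref{prop},
\[
\|\xi_t\|_{L^2}\le Ce^{rt/2}I+C_T\sup_{\tau\le T}\|R_\tau\|_{L^2}.
\]
Since $\|\mu-m\|$ is bounded, $\|\mu-m\|^{1+\theta}\le C\|\xi\|+C\|\rho\|^{1+\theta}$. Young's inequality and \eqref{rhomom} then give $\|R_t\|_{L^2}\le\eps\|\xi_t\|_{L^2}+C_{T,\eps}N^{-\gamma}$ for every $\eps>0$. After absorption, we obtain for $t\le T$
\begin{equation}\label{xiest}
\|R_t\|_{L^2}\le\omega,\qquad\|\xi_t\|_{L^2}\le Ce^{rt/2}I+\omega.
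\end{equation}

\smallskip\noindent\emph{Step 2. The values.}
Let $Y^i_t=v^i(\bX_t)-\hat u_t(X^i_t)$. Let $\bar K_t$ and $\bar P_t$ be the averages of $K$ and $P$ over the segment from $m_t$ to $\mu_t$. Both are monotone operators. We have
\[
U(\mu_t)-U(m_t)-P_t\rho_t=\bar P_t\xi_t+(\bar P_t-P_t)\rho_t=\bar P_t\xi_t+O(R_t),
\]
and the same holds with $F,K$ in place of $U,P$. In particular,
\begin{equation}\label{Yterm}
\big|Y^i_t-(\bar P_t\xi_t)(X^i_t)\big|\le e_N+CR_t.
\end{equation}
We apply It\^o's formula to $v^i(\bX_t)$ and the It\^o--Wentzell formula to $\hat u_t(X^i_t)$. The coefficient of $\rmd B^i$ in $P_t\rmd M$ is $O(1/N)$ in every $W^n$, so the cross variation term is $O(1/N)$. From \eqref{nash} and \eqref{uhat},
\[
\rmd Y^i_t=(rY^i_t-Q^i_t-G^i_t)\rmd t+\sqrt2\sum_jZ^{ij}_t\cdot\rmd B^j_t,
\]
where
\begin{gather*}
Q^i=H(X^i,\hat p^i)-H(X^i,p^i)-H_p(X^i,p^i)\cdot(\hat p^i-p^i),\\
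G^i=(\bar K\xi)(X^i)+O(R),\qquad Z^{ii}=p^i-\hat p^i+O(1/N).
\end{gather*}
Since $H$ is convex in $p$ with Lipschitz gradient,
\begin{equation}\label{coco}
c|b^i|^2\le Q^i\le b^i\cdot(p^i-\hat p^i).
\end{equation}

Let $\rmd\cE^i=2^{-1/2}\cE^ib^i\cdot\rmd B^i$ with $\cE^i_0=1$. This is the density under which player $i$ has the drift $-\hat V_t(X^i_t)$. Each of its moments is bounded on $[0,T]$, uniformly in $N$. By \eqref{coco}, the drift of $\cE^iY^i$ is at least $\cE^i(rY^i-G^i-C|b^i|/N)$. The stochastic integrals are martingales, because $Dv$ is bounded for fixed $N$ and all other factors have finite moments. Hence, for $t\le T$,
\begin{align}
Y^i_0&=\dbE\Big[e^{-rt}Y^i_t+\int_0^te^{-r\tau}(Q^i_\tau+G^i_\tau)\rmd\tau\Big],\label{dppa}\\
Y^i_0&\le\dbE\Big[e^{-rt}\cE^i_tY^i_t+\int_0^te^{-r\tau}\cE^i_\tau\big(G^i_\tau+C|b^i_\tau|/N\big)\rmd\tau\Big].\label{dppb}
\end{align}

\smallskip\noindent\emph{Step 3. The densities reproduce $\xi$.}
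Put
\[
\nu_t=\frac1N\sum_i(1-\cE^i_t)\delta_{X^i_t},\qquad\Sigma_t=\frac1N\sum_i|1-\cE^i_t|=2\Sigma^-_t+\Sigma^0_t,
\]
where $\Sigma^-=\frac1N\sum_i(1-\cE^i)^+\in[0,1]$ and $\Sigma^0=\frac1N\sum_i(\cE^i-1)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{Evar}
\frac1N\sum_i\dbE(\cE^i_t-1)^2=\frac1{2N}\sum_i\dbE\int_0^t(\cE^i)^2|b^i|^2\rmd\tau\le C_TI.
\end{equation}
The martingales $\cE^i$ are orthogonal. Thus $\|\Sigma^0_t\|_{L^2}\le C_T(I/N)^{1/2}$ and $\|\Sigma^0_t\|_{L^4}\le C_TN^{-1/2}$. Next, $((1-z)^+)^2\le2(z-1-\log z)$ for $z>0$, and $-\dbE\log\cE^i_t=\frac14\dbE\int_0^t|b^i|^2\rmd\tau$. Hence $\|\Sigma^-_t\|_{L^2}\le e^{rT/2}I$, and $\|\Sigma^-_t\|_{L^4}\le C_TI^{1/2}$ because $\Sigma^-\le1$. Together with \eqref{rhomom} and $\dbE\Sigma^0_T=0$, these bounds give
\begin{equation}\label{Sig}
\dbE\Sigma_T\le2e^{rT/2}I,\qquad\|\Sigma_t\|_{L^2}\le C_T(I+N^{-1}),\qquad\|\Sigma_t\rho_t\|_{L^2}\le\omega.
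\end{equation}

By It\^o's formula,
\[
\rmd\nu=\big[\cL_t^*\nu+\dv\mathbf b+\dv(\nu[\hat V-V])\big]\rmd t+\rmd\tilde M,\qquad\nu_0=0,
\]
where
\[
\rmd\la\varphi,\tilde M\ra=\frac1N\sum_i\Big[\sqrt2(1-\cE^i)D\varphi(X^i)-2^{-1/2}\cE^i\varphi(X^i)b^i\Big]\cdot\rmd B^i.
\]
We have $\|\dv(\nu[\hat V-V])\|\le C\Sigma\|\rho\|$. By \eqref{Evar}, the expected trace of the quadratic variation of $\tilde M$ on $[0,T]$ is at most $C_TI/N$. When we subtract \eqref{xieq}, the term $\dv\mathbf b$ cancels. So \eqref{prop}, \eqref{xiest} and \eqref{Sig} yield
\begin{equation}\label{nuxi}
\sup_{t\le T}\|\nu_t-\xi_t\|_{L^2}\le\omega.
\end{equation}

\smallskip\noindent\emph{Step 4. Monotonicity.}
Compare \eqref{dppa} with \eqref{dppb} at $t=T$, and average over $i$. By \eqref{Yterm} and \eqref{coco},
\begin{align*}
cI^2\le{}&e^{-rT}\dbE\big[-\la\bar P_T\xi_T,\nu_T\ra+(e_N+CR_T)\Sigma_T\big]\\
&+\dbE\int_0^Te^{-rt}\big[-\la\bar K_t\xi_t,\nu_t\ra+CR_t\Sigma_t\big]\rmd t+C_TI/N.
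\end{align*}
Monotonicity gives $-\la\bar K\xi,\nu\ra\le C\|\xi\|\,\|\nu-\xi\|$, and likewise for $\bar P$. Using \eqref{xiest}, \eqref{Sig} and \eqref{nuxi}, we find
\[
cI^2\le2e^{-rT/2}e_NI+(I+N^{-\gamma})\,\omega.
\]
Therefore
\begin{equation}\label{Iest}
I\le Ce^{-rT/2}e_N+C_TN^{-\gamma}.
\end{equation}

\smallskip\noindent\emph{Step 5. Conclusion.}
Now use \eqref{dppa} and \eqref{dppb} at $t=1$. Since $Q^i\ge0$, $\dbE\cE^i_1=1$ and $\|\cE^i_1\|_{L^2}\le C$, estimates \eqref{Yterm} and \eqref{xiest} give, for every $i$,
\[
|Y^i_0|\le e^{-r}e_N+C\sup_{t\le1}\big(\|\xi_t\|_{L^2}+\|R_t\|_{L^2}\big)\le e^{-r}e_N+CI+C_TN^{-\gamma}.
\]
But $Y^i_0=v^i(\bx)-U(x_i,m^N_\bx)$. Insert \eqref{Iest} and take the supremum over $i$ and $\bx$:
\[
e_N\le\big(e^{-r}+Ce^{-rT/2}\big)e_N+C_TN^{-\gamma}.
\]
The number $e_N$ is finite, and its coefficient on the right is less than one for a large fixed $T$. This proves the first bound in \eqref{conv}. The second follows, for any $T$, from \eqref{Iest} and \eqref{xiest}.
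\end{proof}

Combining Theorems \ref{thm:reg} and \ref{thm:conv} gives the following statement.

\begin{cor}\label{cor}
Under Assumption \ref{ass}, $e_N\le CN^{-\gamma}$ for every $\gamma\in(1/2,1]$ with $2\gamma\lambda_*+\lambda_*^\top<r$, and such a $\gamma$ exists. In particular, $e_N\le C/N$ if $\lambda_*\le r/4$, or if the game is potential and $\lambda_*<r/3$.
\end{cor}

\section{Games with anomalous convergence rates}\label{sec:sharp}

In this section we show that the losses in Theorem \ref{thm:reg} and Corollary \ref{cor} do occur.

\begin{thm}\label{thm:sharp}
Let $d=1$, $r>0$ and $1/2<\gamma_0<\gamma<1$. There is a potential game satisfying Assumption \ref{ass}, with real analytic data, a globally Lipschitz Hamiltonian and a strictly monotone coupling, that has the following properties.

(i) $r/(1+2\gamma)\le\lambda_*<r/(1+2\gamma_0)$.

(ii) $U$ is of class $C^{1,2\gamma_0-1}$. There are a trigonometric polynomial $\rho^*$ of mean zero and constants $c_0\in\dbR$, $c_+\ne0$ such that
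\begin{equation}\label{sing}
\la U(\bar m+s\rho^*),\rho^*\ra=c_0s-c_+s^{2\gamma}+o(s^{2\gamma})\qquad\text{as }s\downarrow0.
\end{equation}
In particular, $U$ is not twice differentiable at $\bar m$, and is not $C^{1,\theta}$ for any $\theta>2\gamma-1$.

(iii) $cN^{-\gamma}\le e_N\le CN^{-\gamma_0}$ for all large $N$ and every classical solution of \eqref{nash}.
\end{thm}

\subsection{An unstable stationary equilibrium}

Set
\[
q=2\gamma\in(1,2),\qquad\lambda=\frac r{1+q},\qquad\zeta_1=\frac r2-\lambda,\qquad b_j=j^2+\frac r2\quad(j=1,2).
\]
Thus $r-\lambda=q\lambda$ and $0<\zeta_1<b_1<b_2$. Fix $\zeta_2>0$ with $\zeta_2^2>b_1^2+b_2^2$ and $\zeta_1\zeta_2>b_1b_2$. Let
\[
\phi(x)=\sin x+\sin2x,\qquad\psi(x)=b_2\sin x+b_1\sin2x.
\]
Choose a strictly positive trigonometric polynomial $a$ such that
\begin{equation}\label{achoice}
\la a\phi_x^2,\bar m\ra=\zeta_1^2+\zeta_2^2-b_1^2-b_2^2,\qquad\la a\psi_x^2,\bar m\ra=\zeta_1^2\zeta_2^2-b_1^2b_2^2.
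\end{equation}
To see that this is possible, note that the attainable pairs form a convex cone whose closure contains $(\phi_x(x)^2,\psi_x(x)^2)$ for every $x$. Each of $\phi_x$ and $\psi_x$ vanishes somewhere. They have no common zero, because $b_1\ne b_2$ and $\cos x$, $\cos2x$ have none. Hence the cone is the whole open positive quadrant.

For $0<\kappa\le\eps\le1$, define
\[
\cK(m)=\sum_{n\ge1}2^{-n}\big|\la e^{inx},m\ra\big|^2,\qquad
\cF(m)=\eps^2\log\cosh\frac{\la\phi,m\ra}\eps+\frac\kappa4\cK(m)^2.
\]
Our game is given by
\begin{equation}\label{game}
\begin{split}
H(x,p)&=\sqrt{a(x)^{-2}+p^2}-a(x)^{-1},\\
F(x,m)&=\eps\tanh\Big(\frac{\la\phi,m\ra}\eps\Big)\phi(x)+\kappa\,\cK(m)\sum_{n\ge1}2^{-n}\int\cos n(x-y)\,m(\rmd y).
\end{split}
\end{equation}
The coupling $F$ is a linear derivative of the strictly convex function $\cF$. So the game is potential and strictly monotone. The data are analytic, $H$ is globally Lipschitz, and Assumption \ref{ass} holds.

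Since $F(\bar m)=0$ and $H(x,0)=H_p(x,0)=0$, the pair $(0,\bar m)$ is a stationary equilibrium. In particular, $U(\bar m)=0$. The homogeneous system \eqref{lin} at this equilibrium is
\begin{equation}\label{linbar}
-\partial_tw+rw-w_{xx}=\la\phi,\rho\ra\phi,\qquad\partial_t\rho=\rho_{xx}+(aw_x)_x.
\end{equation}
It does not depend on $\eps$ or $\kappa$. We write $\bar S_t=S_t(\bar m)$.

\begin{lem}\label{lem:spec}
There are trigonometric polynomials $w^*,\rho^*$ of mean zero such that $e^{\lambda t}(w^*,\rho^*)$ solves \eqref{linbar}. There is also $\chi\in\mathrm{span}(\sin x,\sin2x)$ such that $\ell(\xi)\triangleq\la\chi,\xi\ra$ satisfies
\begin{equation}\label{spec}
\ell(\rho^*)=1,\qquad\ell(\bar S_t\xi)=e^{\lambda t}\ell(\xi),\qquad\big\|\bar S_t\xi-e^{\lambda t}\ell(\xi)\rho^*\big\|\le C\|\xi\|.
\end{equation}
\end{lem}

\begin{proof}
For the solution in Lemma \ref{lem:lin}, the first equation gives $w=y_1\sin x+y_2\sin2x$. Put $z_j=\la\sin jx,\rho\ra$ and $A_{jl}=jl\,\la a\cos jx\cos lx,\bar m\ra$. Then
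\begin{equation}\label{ode}
\dot z_j=-j^2z_j-\sum_lA_{jl}y_l,\qquad\dot y_l=(r+l^2)y_l-(z_1+z_2),\qquad j,l\in\{1,2\}.
\end{equation}
Define
\[
G(\zeta)\triangleq\sum_{j,l}\frac{A_{jl}}{(b_j+\zeta)(b_l-\zeta)}=\frac{\la a(\psi_x+\zeta\phi_x)(\psi_x-\zeta\phi_x),\bar m\ra}{(b_1^2-\zeta^2)(b_2^2-\zeta^2)}.
\]
By the Schur complement formula, the characteristic polynomial of \eqref{ode} at $r/2+\zeta$ equals $(b_1^2-\zeta^2)(b_2^2-\zeta^2)(1+G(\zeta))$. By \eqref{achoice},
\begin{equation}\label{transfer}
1+G(\zeta)=\frac{(\zeta_1^2-\zeta^2)(\zeta_2^2-\zeta^2)}{(b_1^2-\zeta^2)(b_2^2-\zeta^2)}.
\end{equation}
So the eigenvalues are $r/2-\zeta_2<0$, $\lambda$, $r-\lambda$ and $r/2+\zeta_2$.

The growth condition in Lemma \ref{lem:lin} forces $(z,y)$ to lie in the plane spanned by the first two eigenvectors. Every initial value of $z$ occurs, so this plane projects bijectively onto the $z$-plane. Let $(z^*,y^*)$ be an eigenvector for $\lambda$. Then
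\[
(z(t),y(t))=\ell(\xi)e^{\lambda t}(z^*,y^*)+O\big(e^{-(\zeta_2-r/2)t}\|\xi\|\big),
\]
where the coefficient $\ell(\xi)$ is a linear function of $z(0)$. It satisfies $\ell(\bar S_t\xi)=e^{\lambda t}\ell(\xi)$.

Put $w^*=y_1^*\sin x+y_2^*\sin2x$ and $\rho^*=(\lambda-\partial_{xx})^{-1}(aw^*_x)_x$. Then $\la\sin jx,\rho^*\ra=z_j^*$. Hence $e^{\lambda t}(w^*,\rho^*)$ solves \eqref{linbar}, and $\ell(\rho^*)=1$. Finally, $\bar S_t\xi-e^{\lambda t}\ell(\xi)\rho^*$ solves a heat equation with an exponentially decaying source, which gives the last bound.
\end{proof}

The lemma shows that $\lambda_*\ge\lambda$. For small $\eps$, no other part of the flow is much more unstable. We prove this by the argument of the circle criterion in feedback theory \cite{Za}.

\begin{lem}\label{lem:circle}
For each $\eta\in(0,\zeta_1)$ there is $\eps_0>0$ such that $\lambda_*\le\lambda+\eta$ whenever $0<\kappa\le\eps\le\eps_0$.
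\end{lem}

\begin{proof}
Here $C$ is independent of $\eps$ and $\kappa$, while $C_\eps$ may depend on both. We have $|F(m)|_n\le C\eps$, and $K(m)$ is bounded uniformly in the parameters. Since $H(x,0)=0$, the function $u$ solves a linear backward equation with a uniformly smooth drift and source $F(m_t)$. Hence $u_t$, $V_t$ and $\Gamma_t-a$ are $O(\eps)$ in every $W^n$. The forward equation gives $\|m_t-\bar m\|\le Ce^{-t}+C\eps$. Let $t_0=\log(1/\eps)$, and consider initial measures in the forward invariant set $\Phi_{t_0}(\cP)$. For these, $\|m_t-\bar m\|\le C\eps$ at all times.

Suppose that $\lambda_*>\lambda+\eta$, and take $\beta\in(\lambda_*,r/2]$. All constants below are uniform in $\beta$. Let $(w,\rho)$ be a homogeneous solution of \eqref{lin}, so that $\|\rho\|_\beta<\infty$ and $|w|_{n,\beta}\le C\|\rho\|_\beta$. Put $z_j=\la\sin jx,\rho\ra$ and
\[
\upsilon(t)=\frac{z_1(t)+z_2(t)}{\cosh^2(\la\phi,m_t\ra/\eps)}\quad(t\ge0),\qquad\upsilon(t)=0\quad(t<0).
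\]
Then $K_t\rho_t=\upsilon(t)\phi+O(\eps\|\rho_t\|)$. For $t\in\dbR$, set $y_l(t)=\int_t^\infty e^{-(r+l^2)(\tau-t)}\upsilon(\tau)\rmd\tau$. We use $\|\cdot\|_\beta$ for scalar functions on $[0,\infty)$ as well. By \eqref{back} for the heat operator, and then by \eqref{forw},
\begin{equation}\label{circ1}
\Big|w-\sum_ly_l\sin lx\Big|_{k,\beta}\le C\eps\|\rho\|_\beta,\qquad
\|\rho\|_\beta\le C\big(\|\rho_0\|+\|\upsilon\|_\beta+\eps\|\rho\|_\beta\big).
\end{equation}
Consequently, $z$ satisfies the first equation of \eqref{ode} up to an error of weighted norm at most $C\eps\|\rho\|_\beta$.

Define the convolution operator
\[
(\mathcal G\upsilon)(t)=\sum_{j,l}A_{jl}\int_{-\infty}^te^{-j^2(t-\tau)}y_l(\tau)\rmd\tau.
\]
For $\tau<0$ we have $y_l(\tau)=e^{(r+l^2)\tau}y_l(0)$, and $|y_l(0)|\le C_\eps\|\rho_0\|$ by \eqref{linest}. Solving the equation for $z$ therefore gives
\[
\|z_1+z_2+\mathcal G\upsilon\|_\beta\le C_\eps\|\rho_0\|+C\eps\|\rho\|_\beta.
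\]
Since $\upsilon^2\le\upsilon(z_1+z_2)$, it follows that
\begin{equation}\label{circ2}
\int_\dbR e^{-2\beta t}\upsilon\,(\upsilon+\mathcal G\upsilon)\,\rmd t\le\|\upsilon\|_\beta\big(C_\eps\|\rho_0\|+C\eps\|\rho\|_\beta\big).
\end{equation}

After conjugation by $e^{-\beta t}$, the operator $\mathcal G$ is the Fourier multiplier given by $G$ on the line $\operatorname{Re}\zeta=\beta-r/2$. We claim that $\operatorname{Re}(1+G)>0$ when $|\operatorname{Re}\zeta|<\zeta_1$. The four factors in \eqref{transfer} then have positive real parts and a common imaginary part, which we may assume nonnegative. Their arguments lie in $[0,\pi/2)$ and are nonincreasing along $\zeta_1<b_1<b_2<\zeta_2$. So $\arg(1+G)$ is a difference of two numbers in $[0,\pi/2)$, which proves the claim. As $G$ vanishes at infinity, $\operatorname{Re}(1+G)\ge c_\eta>0$ for $|\operatorname{Re}\zeta|\le\zeta_1-\eta$.

By Plancherel's theorem, the left side of \eqref{circ2} is at least $c_\eta\|\upsilon\|_\beta^2$. If $\eps$ is small in terms of $\eta$, then \eqref{circ1} gives $\|\rho\|_\beta\le C_{\eps,\eta}\|\rho_0\|$. By monotone convergence, this remains true at $\beta=\lambda_*$. The bound can be restarted at any time. Lemma \ref{lem:datko} now gives a growth rate strictly below $\lambda_*$, uniformly on $\Phi_{t_0}(\cP)$. Since $S_t(m)=S_{t-t_0}(\Phi_{t_0}(m))S_{t_0}(m)$, this contradicts \eqref{lyap}.
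\end{proof}

From now on, $\eps$ is fixed so small that $\lambda_*<r/(1+2\gamma_0)$ for all $\kappa\in(0,\eps]$. This gives part (i) of Theorem \ref{thm:sharp}. Theorems \ref{thm:reg} and \ref{thm:conv} apply with $\theta\triangleq2\gamma_0-1$. They give the regularity in (ii) and the upper bound in (iii).

\subsection{The singular term in the value function}

We isolate the part of $U$ associated with the rejected eigenvalue $r-\lambda=q\lambda$:
\begin{equation}\label{Lam}
\Lambda(m)\triangleq\la w^*,m\ra-\la U(m),\rho^*\ra.
\end{equation}

\begin{lem}\label{lem:struct}
We have $|\Lambda(m)|\le C\|m-\bar m\|^q$ on $\cP$. There are $c_+,c_-\in\dbR$ such that, with $\Theta(s)\triangleq c_+(s^+)^q+c_-(s^-)^q$,
\begin{equation}\label{struct}
\Lambda(m)=\Theta\big(\ell(m-\bar m)\big)+o(\|m-\bar m\|^q)\qquad\text{as }m\to\bar m.
\end{equation}
\end{lem}

\begin{proof}
Let $B_h$ be the convex set $\{m\in\cP:\|m-\bar m\|\le h\}$.

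\smallskip\noindent\emph{Step 1. The flow near $\bar m$.}
For integers $n\ge0$, the chain rule and telescoping give
\[
S_n(m)-\bar S_n=\sum_{j<n}\bar S_{n-1-j}\big[S_1(\Phi_j(m))-\bar S_1\big]S_j(m).
\]
Let $D_n=e^{-\lambda n}\sup_{m\in B_h}\|S_n(m)\|$. Then $\|\Phi_j(m)-\bar m\|\le D_jhe^{\lambda j}$ on $B_h$. By \eqref{spec}, $\|\bar S_n\|\le C_0e^{\lambda n}$. Since $S_1$ is $\theta$-H\"older,
\[
e^{-\lambda n}\|S_n(m)-\bar S_n\|\le C\sum_{j<n}D_j^{1+\theta}(he^{\lambda j})^\theta,\qquad m\in B_h.
\]
By induction, there is $h_0>0$ such that $D_n\le2C_0$ whenever $he^{\lambda n}\le h_0$. In that range the sum is at most $C(he^{\lambda n})^\theta$. The H\"older bounds for $S_t$, $t\le1$, extend these estimates to noninteger times. Thus, for $he^{\lambda t}\le h_0$, the map $\Phi_t$ is $Ce^{\lambda t}$-Lipschitz on $B_h$, and
\begin{equation}\label{local}
\|\Phi_t(m)-\bar m-\bar S_t(m-\bar m)\|\le C(he^{\lambda t})^{1+\theta},\qquad m\in B_h.
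\end{equation}

\smallskip\noindent\emph{Step 2. A Lipschitz bound for $\Lambda$.}
The pair $(U(m_t),m_t-\bar m)$ solves \eqref{lin} at $(0,\bar m)$, with the sources \eqref{sources}. Since $K(\bar m)$ is symmetric, \eqref{dual} applies with $(\tilde w,\tilde\rho)=e^{\lambda t}(w^*,\rho^*)$. It gives
\begin{equation}\label{Lamflow}
\Lambda(m)=e^{-q\lambda t}\Lambda(\Phi_t(m))-\int_0^te^{-q\lambda\tau}\cQ(\Phi_\tau(m))\rmd\tau,
\end{equation}
where, with $U_x=U_x(\cdot,m)$,
\[
\cQ(m)=\big\la F(m)-\la\phi,m\ra\phi-H(\cdot,U_x),\rho^*\big\ra-\la w_x^*H_p(\cdot,U_x),m\ra+\la aw_x^*U_x,\bar m\ra.
\]
This is a smooth function of the pair $(m,U(m))$, and it vanishes together with its first derivative at $(\bar m,0)$. As $U$ is Lipschitz, $\cQ$ is $Ch$-Lipschitz on $B_h$, and $|\cQ|\le Ch^2$ there. For $h\le h_0$, use \eqref{Lamflow} with $he^{\lambda t}=h_0$. Since $1<q<2$,
\begin{equation}\label{Lamlip}
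\mathrm{Lip}(\Lambda;B_h)\le Ce^{-(q-1)\lambda t}+Ch\int_0^te^{(2-q)\lambda\tau}\rmd\tau\le Ch^{q-1}.
\end{equation}
The function $\Lambda$ is bounded and $\Lambda(\bar m)=0$, so the first assertion follows.

\smallskip\noindent\emph{Step 3. The expansion.}
For small $|s|$, put $\Lambda_*(s)=\Lambda(\bar m+s\rho^*)$. Fix $t$, and let $h=\|m-\bar m\|$ be small and $s=\ell(m-\bar m)$. By \eqref{spec} and \eqref{local}, the measures $\Phi_t(m)$ and $\bar m+se^{\lambda t}\rho^*$ lie in $B_{Che^{\lambda t}}$, at distance at most $Ch+C_th^{1+\theta}$ from each other. Therefore \eqref{Lamflow} and \eqref{Lamlip} give
\begin{equation}\label{scale}
\big|\Lambda(m)-e^{-q\lambda t}\Lambda_*(se^{\lambda t})\big|\le Ce^{-\lambda t}h^q+C_t(h^{q+\theta}+h^2),
\end{equation}
with $C_t$ locally bounded in $t$. If $m=\bar m+s\rho^*$, the first term on the right is absent, because $\bar S_t\rho^*=e^{\lambda t}\rho^*$. So the oscillation of $\Lambda_*(s)/|s|^q$ between $s$ and $se^\lambda$ is $O(|s|^\theta+|s|^{2-q})$. Summing geometric series, we see that this ratio has limits $c_\pm$ as $s\to0^\pm$. For general $m$, \eqref{scale} now yields
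\[
\limsup_{m\to\bar m}h^{-q}|\Lambda(m)-\Theta(s)|\le Ce^{-\lambda t}.
\]
Letting $t\to\infty$ proves \eqref{struct}.
\end{proof}

It remains to exclude $\Theta=0$. This is the role of the parameter $\kappa$.

\begin{lem}\label{lem:nonzero}
The coefficient $c_+$ is a strictly decreasing function of $\kappa\in(0,\eps]$.
\end{lem}

\begin{proof}
Let $\cU_\kappa(\tilde m_0)$ be the infimum of
\begin{equation}\label{mfc}
\int_0^\infty e^{-rt}\big[\la L(\cdot,\alpha_t),\tilde m_t\ra+\cF(\tilde m_t)\big]\rmd t
\end{equation}
over bounded Borel drifts $\alpha$, where $\partial_t\tilde m=\tilde m_{xx}-(\alpha\tilde m)_x$. Let $(u,m)$ be the equilibrium from $m_0$. Testing the equation for $u$ against $\tilde m$ gives
\[
\int_0^\infty e^{-rt}\la L(\cdot,\alpha_t)+F(m_t),\tilde m_t\ra\rmd t\ge\la u_0,\tilde m_0\ra,
\]
with equality for the equilibrium itself. By convexity, $\cF(\tilde m_t)\ge\cF(m_t)+\la F(m_t),\tilde m_t-m_t\ra$. Hence \eqref{mfc} is at least the cost of the equilibrium plus $\la U(m_0),\tilde m_0-m_0\ra$. So the equilibrium is optimal, and $U(m_0)$ is a subgradient of $\cU_\kappa$ at $m_0$. Since $U$ is continuous and $\cU_\kappa(\bar m)=0$, integration of \eqref{Lam} and \eqref{struct} gives
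\begin{equation}\label{Uexp}
\cU_\kappa(\bar m+s\rho^*)=\frac{s^2}2\la w^*,\rho^*\ra-\frac{c_+(\kappa)}{q+1}s^{q+1}+o(s^{q+1}),\qquad s\downarrow0.
\end{equation}
The quadratic term does not depend on $\kappa$.

Let $\kappa_0<\kappa_1$, and let $m_t$ be the equilibrium flow for $\kappa_1$ from $\bar m+s\rho^*$. Using its drift as a competitor for $\kappa_0$, we get
\[
(\cU_{\kappa_1}-\cU_{\kappa_0})(\bar m+s\rho^*)\ge\frac{\kappa_1-\kappa_0}4\int_0^\infty e^{-rt}\cK(m_t)^2\rmd t.
\]
We have $\cK(m)\ge c\,\ell(m-\bar m)^2$. By \eqref{local}, there is $h_1>0$ such that $\ell(m_t-\bar m)\ge se^{\lambda t}/2$ as long as $se^{\lambda t}\le h_1$. Define $t_1$ by $se^{\lambda t_1}=h_1$. For small $s$, the integral over $[t_1-1,t_1]$ is at least $ce^{-rt_1}$, which is a positive constant times $s^{r/\lambda}=s^{q+1}$. Comparison with \eqref{Uexp} gives $c_+(\kappa_1)<c_+(\kappa_0)$.
\end{proof}

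We fix $\kappa\in(0,\eps]$ with $c_+\ne0$; at most one value is excluded. Then \eqref{sing} holds with $c_0=\la w^*,\rho^*\ra$. This proves part (ii) of Theorem \ref{thm:sharp}.

\subsection{The lower bound for the Nash system}

\begin{proof}[End of the proof of Theorem \ref{thm:sharp}]
Take any classical solution $v$ of \eqref{nash} for each $N$. Fix $\sigma\in\dbR$, to be chosen at the end. For large $N$, quantiles of $\bar m+\sigma N^{-1/2}\rho^*$ provide a point $\bx$ with
\[
\|m^N_\bx-\bar m-\sigma N^{-1/2}\rho^*\|\le C/N.
\]
We start the $N$-player equilibrium from $\bx$, and use the notation $X^i,p^i,\mu,m,\rho$ of Theorem \ref{thm:conv} on the interval $[0,1]$.

\smallskip\noindent\emph{Step 1. Fluctuations.}
By \eqref{conv}, \eqref{rhomom} and Theorem \ref{thm:reg},
\begin{equation}\label{fluct}
\sup_{t\le1}\|\mu_t-\bar m\|_{L^2}\le CN^{-1/2},
\end{equation}
and
\[
\mu_1-\bar m=\sigma N^{-1/2}e^\lambda\rho^*+\int_0^1\bar S_{1-t}\,\rmd M_t+o(N^{-1/2})\quad\text{in }L^2.
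\]
By \eqref{spec},
\[
\sqrt N\,\ell\Big(\int_0^1\bar S_{1-t}\,\rmd M_t\Big)=e^\lambda\sqrt{\frac2N}\sum_i\int_0^1e^{-\lambda t}\chi_x(X^i_t)\rmd B^i_t.
\]
The quadratic variation of this integral converges in probability, by \eqref{fluct}. The martingale central limit theorem shows that $\sqrt N\ell(\mu_1-\bar m)$ converges in law to $e^\lambda(\sigma+\cN)$. Here $\cN$ is a centered Gaussian variable with variance $2\la\chi_x^2,\bar m\ra\int_0^1e^{-2\lambda t}\rmd t>0$. Since $q<2$, \eqref{fluct} makes $N^{q/2}\|\mu_1-\bar m\|^q$ uniformly integrable. Lemma \ref{lem:struct} therefore gives
\begin{equation}\label{limit}
N^\gamma\big[e^{-q\lambda}\dbE\Lambda(\mu_1)-\Lambda(\mu_0)\big]\longrightarrow\dbE\Theta(\sigma+\cN)-\Theta(\sigma).
\end{equation}
We shall bound the bracket in terms of $e_N$.

\smallskip\noindent\emph{Step 2. The controls are small.}
Write $v^i_t=v^i(\bX_t)$ and $F^i_t=F(X^i_t,m^{N,i}_{\bX_t})$. Since $U(\bar m)=F(\bar m)=0$ and $e_N\le CN^{-1/2}$, both are $O(N^{-1/2})$ in $L^2$. By \eqref{nash},
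\begin{equation}\label{vito}
\rmd v^i_t=(rv^i_t-F^i_t-L^i_t)\rmd t+\sqrt2\sum_jD_jv^i(\bX_t)\,\rmd B^j_t,
\end{equation}
where $L^i$ is the value of $pH_p-H$ at $(X^i,p^i)$. For the Hamiltonian in \eqref{game},
\begin{equation}\label{Hbounds}
\begin{gathered}
0\le pH_p-H=a^{-1}\big(1-(1+a^2p^2)^{-1/2}\big)\le C\min(1,p^2),\\
|H_p|\le C\min(1,|p|),\qquad|H_p-ap|\le Cp^2.
\end{gathered}
\end{equation}
It\^o's formula for $(v^i_t)^2$ gives
\[
2\,\dbE\int_0^1|p^i_t|^2\rmd t\le\dbE|v^i_1|^2+C\,\dbE\int_0^1|v^i_t|\big(|F^i_t|+|p^i_t|\big)\rmd t.
\]
Hence, for every $i$,
\begin{equation}\label{psmall}
\dbE\int_0^1|p^i_t|^2\rmd t\le C/N.
\end{equation}

\smallskip\noindent\emph{Step 3. A particle representation of the unstable mode.}
Define
\[
\Xi^i_t=\rho^*(x_i)-\frac1{\sqrt2}\int_0^te^{\lambda\tau}(aw^*_x)(X^i_\tau)\,\rmd B^i_\tau,\qquad\pi_t=\frac1N\sum_i\Xi^i_t\delta_{X^i_t}.
\]
Each moment of $\Xi^i_t$ is bounded uniformly in $i$, $N$ and $t\le1$. Fix $\eta>0$ with $1-2\eta>\gamma$. Splitting according to whether $|\Xi^i_t|\le N^\eta$, we deduce from \eqref{psmall} that
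\begin{equation}\label{trunc}
\dbE\int_0^1\big(1+|\Xi^i_t|^2\big)\min(1,|p^i_t|^2)\,\rmd t\le CN^{-1+2\eta}.
\end{equation}
It\^o's formula gives
\[
\rmd\pi=\Big[\pi_{xx}+e^{\lambda t}(aw^*_x\mu)_x+\Big(\frac1N\sum_i\Xi^iH_p(X^i,p^i)\delta_{X^i}\Big)_x\Big]\rmd t+\rmd\hat M,
\]
where the expected trace of the quadratic variation of the martingale $\hat M$ on $[0,1]$ is at most $C/N$. The function $e^{\lambda t}\rho^*$ solves the heat equation with source $e^{\lambda t}(aw^*_x\bar m)_x$, and $\pi_0-\rho^*=\rho^*(\mu_0-\bar m)$. By \eqref{prop}, \eqref{fluct}, \eqref{Hbounds} and \eqref{trunc},
\begin{equation}\label{piest}
\sup_{t\le1}\|\pi_t-e^{\lambda t}\rho^*\|_{L^2}\le CN^{-1/2+\eta}.
\end{equation}

\smallskip\noindent\emph{Step 4. An approximate martingale.}
Let
\[
\Lambda^N_t=\frac{e^{-rt}}N\sum_i\big[e^{\lambda t}w^*(X^i_t)-\Xi^i_tv^i_t\big].
\]
The covariation of $\Xi^i$ and $v^i$ has density $-e^{\lambda t}(aw^*_x)(X^i)p^i$. By Lemma \ref{lem:spec}, $(r-\lambda)w^*-w^*_{xx}=\la\phi,\rho^*\ra\phi$. Together with \eqref{vito}, this shows that the drift of $\Lambda^N$ is $e^{-rt}$ times
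\begin{align*}
&\la F(\mu_t),\pi_t\ra-e^{\lambda t}\la\phi,\rho^*\ra\la\phi,\mu_t\ra\\
&\quad+\frac1N\sum_i\Big[e^{\lambda t}w^*_x(X^i)\big(a(X^i)p^i-H_p(X^i,p^i)\big)+\Xi^iL^i+\Xi^i\big(F^i-F(X^i,\mu_t)\big)\Big].
\end{align*}
By \eqref{Hbounds}, \eqref{psmall} and \eqref{trunc}, the second line is $O(N^{-1+2\eta})$ in $L^1([0,1]\times\Omega)$. Since $F(\mu)=\la\phi,\mu\ra\phi+O(\|\mu-\bar m\|^2)$ in $W^k$, the first line is bounded in absolute value by
\[
C\|\mu_t-\bar m\|\big(\|\mu_t-\bar m\|+\|\pi_t-e^{\lambda t}\rho^*\|\big).
\]
Thus \eqref{fluct} and \eqref{piest} give $|\dbE\Lambda^N_1-\Lambda^N_0|\le CN^{-1+2\eta}$.

On the other hand, replacing $v^i_t$ by $U(X^i_t,\mu_t)$ and using $|U(\mu_t)|_k\le C\|\mu_t-\bar m\|$, we obtain
\[
\big|\Lambda^N_t-e^{-q\lambda t}\Lambda(\mu_t)\big|\le\frac{e_N}N\sum_i|\Xi^i_t|+C\|\mu_t-\bar m\|\,\|\pi_t-e^{\lambda t}\rho^*\|.
\]
Consequently,
\[
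\big|e^{-q\lambda}\dbE\Lambda(\mu_1)-\Lambda(\mu_0)\big|\le Ce_N+CN^{-1+2\eta}.
\]
Combining this with \eqref{limit}, we arrive at
\begin{equation}\label{final}
\liminf_{N\to\infty}N^\gamma e_N\ge c\,\big|\dbE\Theta(\sigma+\cN)-\Theta(\sigma)\big|.
\end{equation}

\smallskip\noindent\emph{Step 5. The choice of $\sigma$.}
The function $\sigma\mapsto\dbE\Theta(\sigma+\cN)-\Theta(\sigma)$ is $C^1$. Its value at zero is $(c_++c_-)\dbE(\cN^+)^q$, and its derivative at zero is $q(c_+-c_-)\dbE(\cN^+)^{q-1}$. These cannot both vanish, since $c_+\ne0$. We may therefore choose $\sigma$ so that the right side of \eqref{final} is positive. This lower bound does not depend on the sequence of solutions, which was arbitrary. Part (iii) follows.
\end{proof}

\begin{rem}
The lower bound concerns the uniform error \eqref{error}, and its proof uses configurations near the unstable stationary equilibrium. It does not exclude faster convergence at other initial measures. We also do not decide whether the bound of Corollary \ref{cor} holds in the endpoint case $2\gamma\lambda_*+\lambda_*^\top=r$.
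\end{rem}

\end{document}
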